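# How Many Principal Components Does a Network Without Recurrent Neural Dynamics Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity matching networks perform Principal Component Analysis (PCA) with local learning rules, provided that lateral inhibition settles after each input. The iteration-free network of Minden, Pehlevan, and Chklovskii replaces this settling by a single lateral pass and retains the PCA solution as a stable fixed point. Here we ask what its other stable fixed points can lose. We prove that every stable fixed point of a network with $K$ neurons keeps more than half of the top $K$ components and at least $8/9$ of their variance. It can stop at $r<K$ components only if the input eigenvalues satisfy $c_{r+1}/c_1\le 1-K/(2r)$. These bounds hold for all symmetry-breaking weights and learning rates. All three are sharp, because the neurons can settle into an overcomplete tight frame. Extra passes do not improve the guaranteed number of components: it is $\lfloor K/2\rfloor+1$ for every odd number of passes, and one for every even number.

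## I. Introduction

A circuit that compresses a fast sensory stream has little time to respond to each stimulus. Similarity matching networks [1], [2] learn the principal subspace of such a stream with local rules, but they compute each output by running lateral inhibition to equilibrium, which inverts the lateral weight matrix. Minden, Pehlevan, and Chklovskii [3] removed this step. They weighted the objective so that the lateral matrix is diagonal at the optimum, and replaced its inverse by a first-order expansion about the diagonal.

However, their guarantee goes in one direction. Stable fixed points of the exact projection network remain stable after truncation [3, Theorem 3], but a converse is proved only for the whitening network [3, Theorem 4]. Far from diagonal lateral weights, the accuracy of the expansion says nothing about what the projection network learns.

In this paper, we show that the converse is false and determine the worst possible loss of rank and of variance. Exact inversion gives unbounded gain to any direction that the outputs leave unused, so a missing component is recruited. A truncated inverse has finite gain, and a weak component can stay missing forever. This happens even with the network parameters used in [3].

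The strongest convergence results we know for similarity matching assume settled neural dynamics. Lipshutz and Lipshutz [4] prove convergence to the principal subspace from almost every initialization when the two learning rates are equal. Centorrino, Bullo, and Russo [5] treat separated time scales, subject to two conjectures. The closest precedent for our question is the work of Leen [6], who found equilibria and cycles coexisting with the PCA solution in other Hebbian/anti-Hebbian networks.

Several of our tools are borrowed. The perturbation toward an unused eigenvector appears in [1]–[3]. Our trace estimates are relatives of the Welch bound [7], whose extremizers are tight frames [8]. The smoothness criterion for spaces of frames follows [9], the induction in Lemma 3 resembles the Top Kill construction [10], and the function maximized there is Brockett's [11].

## II. Problem Formulation

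We write $\langle A,A'\rangle=\operatorname{Tr}(A^*A')$, with norm $\|\cdot\|$, and use $\|\cdot\|_2$ for the spectral norm. The diagonal part of $A$ is $A_{\rm d}$. The input covariance $C$ has eigenvalues $c_1\ge\dots\ge c_N>0$. There are $K$ neurons, with $2\le K\le N$.

### A. Neural Dynamics

The state consists of feed-forward weights $W\in\mathbb R^{K\times N}$ and a symmetric matrix $M\in\mathbb R^{K\times K}$ whose diagonal $D=M_{\rm d}=\operatorname{diag}(d_i)$ is positive. Given an input $x$, the network sets $y=D^{-1}Wx$ and then makes $p$ lateral passes
$$y\leftarrow D^{-1}\big(Wx-(M-D)y\big).$$
The output is $y=Fx$, where $F=PW$ and
$$P=D^{-1/2}\phi(G)D^{-1/2},\qquad G=D^{-1/2}MD^{-1/2},\qquad \phi(x)=\sum_{j=0}^p(1-x)^j .$$
Note that $\phi(0)=p+1$ and $x\phi(x)=1-(1-x)^{p+1}$.

### B. Dynamical Systems

For $\tau>0$ and positive weights $\Lambda=\operatorname{diag}(\lambda_i)$, the offline learning dynamics are
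$$\dot W=FC-W,\qquad \tau\dot M=FCF^\top-\Lambda M\Lambda. \tag{1}$$
The case $p=1$ with distinct weights is the iteration-free Principal Subspace Projection network of [3].

We call a fixed point *stable* if its Jacobian has no eigenvalue with positive real part, and a *sink* if all eigenvalues have negative real part. Every Lyapunov stable fixed point is stable in this sense. The *rank* of a fixed point is that of $F$. It is at least one, because $D\ne0$.

We say that the network *collapses robustly to rank $r$* if the following holds after every sufficiently small perturbation of $(\Lambda,C)$. For a nonempty open set of initial conditions, the solution exists for all time and $Fu\to0$ exponentially for each eigenvector $u$ of the covariance beyond the first $r$.

## III. Results

We first bound the loss at an arbitrary stable fixed point, and then construct fixed points that meet the bounds. All proofs are in the appendix.

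### A. What Every Stable Fixed Point Keeps

**Theorem 1.** *Let $\Lambda$, $\tau$, and $C$ be arbitrary. At a stable fixed point of rank $r$, the rows of $F$ span an $r$-dimensional principal subspace of $C$. If $p$ is odd, every fixed point has rank $r>K/2$.*

With one pass, the discarded components must also be weak.

**Theorem 2.** *Let $p=1$, and let $\Lambda$, $\tau$, and $C$ be arbitrary. If a stable fixed point has rank $r<K$, then*
$$c_{r+1}\le\Big(1-\frac K{2r}\Big)c_1, \tag{2}$$
$$(K-r)\,c_{r+1}\le\tfrac18\,(c_1+\dots+c_r). \tag{3}$$
*Hence the row space of every stable fixed point carries at least $8/9$ of the optimal variance $c_1+\dots+c_K$. If $c_K/c_1>(K-2)/(2K-2)$, every stable fixed point has rank $K$.*

For equal weights, we can bound the lost variance for any odd number of passes.

**Theorem 3.** *Let $p$ be odd and $\Lambda=I$. At every stable fixed point of rank $r<K$, inequality (3) holds with $1/8$ replaced by*
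$$\gamma_p=\max_{1\le x\le2}\frac{(x-1)\phi(x)}{p+1}.$$

Here $\gamma_1=1/8$, and $\gamma_p\sim1/(2p)$ as $p\to\infty$.

### B. Stability of Tight Frames

Fix $r<K$ and suppose that $C=\operatorname{diag}(I_r,c_{r+1},\dots,c_N)$. Put
$$\kappa=\frac{\operatorname{Tr}\Lambda}{r},\qquad q_i=\frac{\lambda_i}{\kappa},\qquad a_0=\frac{\phi(0)-\phi(\kappa)}\kappa,\qquad a_1=-\phi'(\kappa).$$
For $p=1$ we have $a_0=a_1=1$. Writing $z_i^\top$ for the rows of $Z$, consider the set of tight frames
$$\mathcal F=\{Z\in\mathbb R^{K\times r}: Z^\top Z=\kappa I,\ \|z_i\|^2=\lambda_i\}.$$
For $Z\in\mathcal F$, the matrix $Q=ZZ^\top/\kappa$ is an orthogonal projector with diagonal $(q_i)$. Let $Q^\perp=I-Q$. By the Schur–Horn theorem [12], such a projector exists whenever all $q_i\le1$.

Call $Z$ *regular* if the only diagonal matrices commuting with $Q$ are scalar. The set $\mathcal F$ is a manifold near each regular frame. A projector has integer trace, so all frames are regular if
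$$\text{no nonempty proper subset of }q_1,\dots,q_K\text{ has an integer sum.}\tag{4}$$

**Lemma 1.** *If $p=1$ and all $q_i\in(\frac12,1)$, set $B=2\Lambda-\kappa I$. If $\Lambda=I$ and $\phi(\kappa)>0$, set $B=\phi(\kappa)I$. In either case, each $Z\in\mathcal F$ gives a fixed point of rank $r$,*
$$W=[\,B^{1/2}Z,\ 0\,],\qquad M=\Lambda^{-1}WW^\top\Lambda^{-1},$$
*at which $P=I+a_0\kappa B^{-1/2}Q^\perp B^{-1/2}$.*

Denote this family of fixed points by $\mathcal M$. It is *normally attracting* at a point if the generalized kernel of the Jacobian equals the tangent space of $\mathcal M$ and all nonzero eigenvalues have negative real part.

**Lemma 2.** *In the setting of Lemma 1, let $Z$ be regular and $c_{r+1}\|P\|_2<1$. Then $\mathcal M$ is normally attracting at $Z$ in each of the following cases.*

*(a) $\Lambda=I$ and $\tau\le1$, and either $p$ is odd and $r>K/2$, or $p$ is even and $r=1$.*

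*(b) $p=1$, $\tau\le1$, $r>K/2$, and $\Lambda$ lies in a neighborhood of $I$ that depends only on $K,r,\tau$.*

*(c) $p=1$, $\tau\le\lambda_i\lambda_j$ for all $i\ne j$, and for each $i$ the quantity $h^2-4(3q_i-1)h+4q_i$ is negative at both $h=1$ and $h=\lambda_i^2/\tau$.*

When the leading eigenvalues of $C$ are split slightly, the drift along $\mathcal M$ turns out to be a gradient flow. The next lemma supplies a sink for that flow.

**Lemma 3.** *Let $2\le r<K$ and $E=\operatorname{diag}(e_1,\dots,e_r)$ with $e_1>\dots>e_r$. There are matrices $\Lambda$ arbitrarily close to $I$, with distinct entries and satisfying (4), for which $\Phi(Z)=\operatorname{Tr}(Z^\top\Lambda ZE)$ has a nondegenerate local maximum on $\mathcal F$.*

### C. Sharpness of the Bounds

The one-pass bounds are sharp even with distinct weights and distinct eigenvalues, as assumed in [3].

**Theorem 4.** *Let $p=1$, $\tau\le1$, $K/2<r<K$, and $1-K/(2r)>c_{r+1}>\dots>c_N>0$. There are eigenvalues $1=c_1>\dots>c_r$ and weights $\lambda_1>\dots>\lambda_K$, all arbitrarily close to $1$, for which (1) has a sink of rank $r$.*

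Thus every deficient rank allowed by Theorem 1 occurs, and the constant in (2) is optimal for every pair $(K,r)$. Taking $r=2K/3$ and $c_{r+1},\dots,c_K$ just below $1/4$ shows that $8/9$ is optimal whenever $3$ divides $K$.

With more passes, the outcome depends on their parity.

**Theorem 5.** *Let $\tau\le1$.*

*(i) Let $p$ be odd, $\Lambda=I$, $K/2<r<K$, $c_1=\dots=c_r$, and $c_{r+1}/c_1<\phi(K/r)/(p+1)$. Then there is a Lyapunov stable fixed point of rank $r$. If $\gcd(K,r)=1$, the network collapses robustly to rank $r$.*

*(ii) Let $p$ be even and $c_2/c_1<\min\{1,\phi(K)/(p+1)\}$. For $K\ge3$, this just says $c_1>c_2$. Then for every $\Lambda$ sufficiently close to $I$ there is a sink of rank one.*

*Both the robust collapse in (i) and convergence to the sink in (ii) occur from $M(0)=I$ for a nonempty open set of matrices $W(0)$.*

The guaranteed rank is therefore exactly $\lfloor K/2\rfloor+1$ for odd $p$, and exactly one for even $p$. Letting $K/r$ approach a maximizer in Theorem 3 shows that $\gamma_p$ is optimal. The last assertion shows that collapse has positive probability under the initialization of [3], where $M(0)=I$ and $W(0)$ is Gaussian.

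## IV. Worked Examples

### A. Three Neurons in a Plane

Take $p=1$, $\Lambda=I$, $\tau\le1$, $C=\operatorname{diag}(1,1,c)$, and
$$W=\frac1{\sqrt2}\begin{pmatrix}1&0&0\\-1/2&\sqrt3/2&0\\-1/2&-\sqrt3/2&0\end{pmatrix},\qquad M=WW^\top,\qquad P=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.$$
The rows of $W$ sum to zero, so $PW=W$ and this is a fixed point. The unused output direction $(1,1,1)^\top$ has gain $4$. A small weight connecting that direction to the third input therefore grows at rate $4c-1$.

For $c<1/4$ the fixed point is Lyapunov stable. It keeps the fraction $2/(2+c)$ of the variance, which tends to $8/9$ as $c\uparrow1/4$.

### B. The Ten-Neuron Network

Both experiments in [3] have $c_K/c_1=1/2$. By Theorem 2, neither can have a stable fixed point of deficient rank. A steeper spectrum changes this, with the network parameters left as they are.

**Theorem 6.** *Take the parameters of the larger experiment in [3]: $p=1$, $K=10$, $\lambda_i=1-(i-1)/30$, and $\tau=1/2$. If $c_1=\dots=c_8=1$ and $c_9<27/112$, the network collapses robustly to rank eight.*

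For example, two components of variance $0.24$ can be lost even when all later components have variance $0.02$.

## V. Discussion

A single lateral pass gives a guarantee that holds far from the region where its Taylor expansion is accurate. Every stable fixed point selects leading components, keeps more than half of the intended number, and loses at most a ninth of their variance. A second pass removes the rank and variance guarantees, although it raises the order of the expansion.

The rank-deficient fixed points have a singular $M$ with positive diagonal, so their lateral weights do not vanish. They are exceptions to the pruning of lateral connections anticipated in [3]. The whitening network has no such fixed points, since its constraint $FCF^\top=\Lambda^2$ forces full rank.

Our guarantees concern fixed points of the offline dynamics. We have not shown that trajectories always converge, estimated the size of the basins, or analyzed the stochastic algorithm. We also do not know whether Theorem 3 extends to unequal weights when $p\ge3$.

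## References

[1] C. Pehlevan, T. Hu, and D. B. Chklovskii, "A Hebbian/anti-Hebbian neural network for linear subspace learning: A derivation from multidimensional scaling of streaming data," *Neural Comput.*, vol. 27, 2015.

[2] C. Pehlevan, A. M. Sengupta, and D. B. Chklovskii, "Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks?" *Neural Comput.*, vol. 30, 2018.

[3] V. Minden, C. Pehlevan, and D. B. Chklovskii, "Biologically plausible online principal component analysis without recurrent neural dynamics," arXiv:1810.06966, 2018.

[4] D. Lipshutz and R. J. Lipshutz, "Global stability of a Hebbian/anti-Hebbian network for principal subspace learning," arXiv:2601.13170, 2026.

[5] V. Centorrino, F. Bullo, and G. Russo, "Similarity matching networks: Hebbian learning and convergence over multiple time scales," arXiv:2506.06134, 2025.

[6] T. K. Leen, "Dynamics of learning in recurrent feature-discovery networks," *Advances in Neural Information Processing Systems 3*, pp. 70–76, 1990.

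[7] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[8] J. J. Benedetto and M. Fickus, "Finite normalized tight frames," *Adv. Comput. Math.*, vol. 18, 2003.

[9] K. Dykema and N. Strawn, "Manifold structure of spaces of spherical tight frames," *Int. J. Pure Appl. Math.*, vol. 28, 2006.

[10] M. Fickus, D. G. Mixon, M. J. Poteet, and N. Strawn, "Constructing all self-adjoint matrices with prescribed spectrum and diagonal," *Adv. Comput. Math.*, vol. 39, 2013.

[11] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, 1991.

[12] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, vol. 76, 1954.

[13] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

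## Appendix: Proofs

### Proof of Theorem 1

At a fixed point,
$$PF=FC^{-1},\qquad \Lambda M\Lambda=FCF^\top. \tag{5}$$
Hence the row space $\mathcal U$ of $F$ is $C$-invariant, and its column space $\mathcal V$ is $P$-invariant. The map $F:\mathcal U\to\mathcal V$ is a similarity between $C^{-1}|_{\mathcal U}$ and $P|_{\mathcal V}$. In particular, $P$ is positive definite on $\mathcal V$.

Put $B=\Lambda D$. For $v\in\mathcal V^\perp$, (5) gives $GD^{1/2}\Lambda v=0$. Therefore
$$PBv=(p+1)\Lambda v. \tag{6}$$
The space $\mathcal V^\perp$ is also $P$-invariant. If $Pv=\pi v$ with $0\neq v\in\mathcal V^\perp$, then $\pi\,v^\top Bv=(p+1)v^\top\Lambda v$, so $\pi>0$. Thus $P\succ0$, and so $\phi(G)\succ0$.

For odd $p$ we have $\phi\le0$ on $[2,\infty)$, which forces $G\prec2I$. Since $G\succeq0$ has rank $r$ and unit diagonal, $K=\operatorname{Tr}G<2r$.

Now let $u\perp\mathcal U$ be an eigenvector of $C$ with eigenvalue $c$, and let $v$ be any eigenvector of $P$, with eigenvalue $\pi$. Since $Fu=0$, the perturbation $(\delta W,\delta M)=(vu^\top,0)$ is an eigenvector of the Jacobian with eigenvalue $c\pi-1$. Stability therefore requires $c\|P\|_2\le1$. But $\|P\|_2\ge1/c'$ for each eigenvalue $c'$ of $C|_{\mathcal U}$, so $c\le c'$. Hence $\mathcal U$ is a principal subspace and, if $r<N$,
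$$c_{r+1}\|P\|_2\le1. \tag{7}$$
∎

### Proof of Theorem 2

Keep the notation above and put $m=K-r$. Define
$$H=B^{-1/2}FCF^\top B^{-1/2}=\Lambda^{1/2}G\Lambda^{1/2}.$$
Then $H_{ii}=\lambda_i$ and $\ker H=B^{1/2}\mathcal V^\perp$. Let $O\in\mathbb R^{K\times m}$ have orthonormal columns spanning $\ker H$. Put $\Omega=OO^\top$ and $\omega_i=\Omega_{ii}$, so that $\sum_i\omega_i=m$.

The matrix $B^{1/2}PB^{-1/2}$ preserves $\ker H$. By the transpose of (6), its matrix in the basis $O$ is $(p+1)O^\top D^{-1}O$. This matrix is thus similar to $P|_{\mathcal V^\perp}$. Taking traces and using (7) gives, for any $p$,
$$(p+1)\sum_i\frac{\omega_i}{d_i}\le\frac m{c_{r+1}}. \tag{8}$$

Now take $p=1$, so that $P=B^{-1/2}(2\Lambda-H)B^{-1/2}$. Identify $\mathcal U$ with $\mathbb R^r$, let $C_r=C|_{\mathcal U}$, and put $Z=B^{-1/2}F|_{\mathcal U}\,C_r^{1/2}$. Then $ZZ^\top=H$, and (5) gives
$$(2\Lambda-H)Z=BZC_r^{-1}.$$
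Multiply on the right by $Z^\top$ and take the diagonal. With $\rho_i=(H^2)_{ii}/\lambda_i^2$, we obtain
$$z_i^\top C_r^{-1}z_i=\frac{\lambda_i(2-\rho_i)}{d_i}. \tag{9}$$
In particular $\rho_i<2$. Since $H=H(I-\Omega)$, Cauchy–Schwarz gives $\lambda_i^2\le(H^2)_{ii}(1-\omega_i)$, that is,
$$\omega_i\le1-1/\rho_i<\tfrac12. \tag{10}$$

*Proof of (2).* The left side of (9) is at least $\lambda_i/c_1$. Together with (10), this gives
$$\frac{\omega_i}{d_i}\ge\frac{\omega_i}{c_1(2-\rho_i)}\ge\frac{f(\omega_i)}{c_1},\qquad f(\omega)=\frac{\omega(1-\omega)}{1-2\omega}.$$
The function $f$ is convex on $[0,\frac12)$, because $4f=(1-2\omega)^{-1}-(1-2\omega)$. By (8) and Jensen's inequality,
$$\frac m{c_{r+1}}\ge\frac{2K}{c_1}f\Big(\frac mK\Big)=\frac{2mr}{c_1(2r-K)}.$$

*Proof of (3).* The vectors $x_i=(Z^\top Z)^{-1/2}z_i$ satisfy $\sum_ix_ix_i^\top=I$ and $x_i^\top z_i=(H^{1/2})_{ii}$. Hölder's inequality for the spectral measure of $H$ at the $i$th coordinate vector gives $H_{ii}^3\le(H^{1/2})_{ii}^2(H^2)_{ii}$. Thus $(x_i^\top z_i)^2\ge\lambda_i/\rho_i$. By Cauchy–Schwarz and (9),
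$$\operatorname{Tr}C_r=\sum_ix_i^\top C_rx_i\ge\sum_i\frac{(x_i^\top z_i)^2}{z_i^\top C_r^{-1}z_i}\ge\sum_i\frac{d_i}{\rho_i(2-\rho_i)}\ge4\sum_i\omega_id_i .$$
The last step uses $4(\rho_i-1)(2-\rho_i)\le1$ and (10). Multiplying by (8) and applying Cauchy–Schwarz again,
$$\frac{m\operatorname{Tr}C_r}{c_{r+1}}\ge8\Big(\sum_i\frac{\omega_i}{d_i}\Big)\Big(\sum_i\omega_id_i\Big)\ge8m^2.$$

The variance claim follows from $c_{r+1}+\dots+c_K\le mc_{r+1}$. The final claim follows from (2), since $r\le K-1$ and $c_{r+1}\ge c_K$. ∎

### Proof of Theorem 3

Here $H=G$, with spectrum in $[0,2)$. Put $\beta=1/((p+1)\gamma_p)$. On $[0,2)$ we have $1/\phi(x)\ge\beta(x-1)$, and at $x=0$ the two sides differ by $\beta+1/(p+1)$. Hence
$$\phi(G)^{-1}\succeq\beta(G-I)+\Big(\beta+\frac1{p+1}\Big)\Omega .$$
Pairing with $D$ gives $\operatorname{Tr}P^{-1}\ge(\beta+\frac1{p+1})\sum_i\omega_id_i$.

The similarity used for (8), together with $(O^\top D^{-1}O)^{-1}\preceq O^\top DO$, shows that $P^{-1}|_{\mathcal V^\perp}$ has trace at most $\frac1{p+1}\sum_i\omega_id_i$. Subtracting gives $\operatorname{Tr}C_r\ge\beta\sum_i\omega_id_i$. Multiply by (8) and apply Cauchy–Schwarz as before. ∎

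### Proof of Lemma 1

At the proposed point, $\Lambda D=B$ and $G=\kappa\Lambda^{-1/2}Q\Lambda^{-1/2}$. In the first case,
$$B^{1/2}PB^{1/2}=2\Lambda-\kappa Q=B+\kappa Q^\perp.$$
In the second, $B^{1/2}PB^{1/2}=\phi(\kappa Q)=B+a_0\kappa Q^\perp$. In both cases $F=W=WC$, and both right-hand sides of (1) vanish. ∎

### Proof of Lemma 2

A linear dependence among the differentials of the constraints defining $\mathcal F$ has the form $\xi Z=Z\Sigma$, with $\xi$ diagonal and $\Sigma$ symmetric. Such a $\xi$ commutes with $Q$. At a regular frame, the only dependence therefore comes from the identity $\operatorname{Tr}Z^\top Z=\sum_i\|z_i\|^2$. So $\mathcal F$ is a manifold there, with tangent space given by the linearized constraints.

For $a>r$, the $a$th column of $W$ obeys
$$\dot w_a=(c_aP-I)w_a \tag{11}$$
and enters the equation for $M$ quadratically. These columns contribute separate negative definite blocks to the Jacobian. We may therefore discard them and take $C=I_r$.

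**Step 1: linearization.** Write $\delta W=B^{1/2}V$ and $\Lambda\,\delta M\,\Lambda=B^{1/2}XB^{1/2}$. Set
$$\zeta=D^{-1}\delta D=\Lambda^{-1}X_{\rm d},\qquad S=S(V)=VZ^\top+ZV^\top.$$
We claim that
$$B^{1/2}\,\delta P\,B^{1/2}Z=-\big[B\zeta+a_0Q^\perp X+a_1Q(X-\kappa\zeta)\big]Z .$$

For $p=1$, differentiating $P=2D^{-1}-D^{-1}MD^{-1}$ gives
$$B^{1/2}\,\delta P\,B^{1/2}=-2\Lambda\zeta+\kappa(\zeta Q+Q\zeta)-X,$$
and the claim follows.

For $\Lambda=I$, we have $\delta G=X-\frac\kappa2(\zeta Q+Q\zeta)$ and $\delta[\phi(G)]Q=-(a_0Q^\perp+a_1Q)\,\delta G\,Q$. The claim follows on substituting these into
$$\phi(\kappa)\,\delta P=\delta[\phi(G)]-\tfrac12\big(\zeta\phi(G)+\phi(G)\zeta\big).$$

Using $Q^\perp SZ=\kappa Q^\perp V$ and $F=W+\dot W$, the linearized system is
$$B\dot V=-\big[B\zeta+a_0Q^\perp(X-S)+a_1Q(X-\kappa\zeta)\big]Z,\tag{12}$$
$$\tau\Lambda^{-1}\dot X\Lambda^{-1}=S+S(\dot V)-X. \tag{13}$$
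Let $J$ be its matrix. Put $S_1=S(QV)=QSQ$ and $S_2=S(Q^\perp V)$. These are orthogonal, they sum to $S$, and $\|S_2\|^2=2\kappa\|Q^\perp V\|^2$. At a regular frame, the tangent space of $\mathcal M$ is
$$\mathcal T=\{(V,S(V)):S_1=0,\ S_{\rm d}=0\}.$$

**Step 2: an identity for eigenvectors.** Let $(V,X)$ be a complex eigenvector of $J$ whose eigenvalue $\mu$ has $\operatorname{Re}\mu\ge0$. With $\tau_{ij}=\tau/(\lambda_i\lambda_j)$, equation (13) gives
$$X_{ij}=h_{ij}S_{ij},\qquad h_{ij}=\frac{1+\mu}{1+\tau_{ij}\mu}=1+\mu k_{ij},\qquad k_{ij}=\frac{1-\tau_{ij}}{1+\tau_{ij}\mu}.$$
In particular $V\ne0$. For $\alpha>0$, pair (12) with $2V_\alpha$, where $V_\alpha=\alpha QV+Q^\perp V$. Since $2\langle V,\Xi Z\rangle=\langle S(V),\Xi\rangle$ for every symmetric $\Xi$, we get
$$2\mu\langle V_\alpha,BV\rangle+\langle a_1\alpha S_1+a_0S_2,\,X-S\rangle+R=0, \tag{14}$$
where
$$R=a_1\alpha\|S_1\|^2+\langle S_{\rm d},B\zeta\rangle-\big\langle S_1,\big((1-\alpha)B+a_1\alpha\kappa I\big)\zeta\big\rangle .$$
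For diagonal $\xi$, we will also use
$$|\langle S_1,\xi\rangle|\le\|S_1\|\,\|\xi Q\|=\|S_1\|\Big(\sum_iq_i|\xi_i|^2\Big)^{1/2}. \tag{15}$$

**Step 3: $\mu=0$ and $S_1=S_{\rm d}=0$.** This step does not use regularity.

*Case (a).* Write $b=\phi(\kappa)$. All $h_{ij}$ equal a single number $h\neq0$. For odd $p$,
$$b-a_1\kappa=(x\phi)'(\kappa)=(p+1)(1-\kappa)^p<0.$$
For even $p$ we have $r=1$. Then $Q^\perp XQ^\perp=0$ gives $QXQ=(\operatorname{Tr}X)Q=\kappa Q\zeta Q$. The $a_1$ term in (12) vanishes, so we may replace $a_1$ by $b/\kappa$.

In both situations choose $\alpha=b/(a_1\kappa)\in(0,1]$. Put $\nu=\mu/(1+\mu)$, so that $\operatorname{Re}\nu\ge0$. We have
$$\mu/h=\tau\mu+(1-\tau)\nu,\qquad 1-1/h=(1-\tau)\nu,\qquad b+a_0\kappa=p+1.$$
Dividing (14) by $h$ therefore gives $A_1\mu+A_2\nu+R_0=0$, where
$$\begin{aligned}A_1&=2\tau b\big(\alpha\|QV\|^2+\|Q^\perp V\|^2\big)>0,\\ A_2&=2(1-\tau)\big(\alpha b\|QV\|^2+(p+1)\|Q^\perp V\|^2\big)\ge0,\\ R_0&=b\big(\|S_1\|^2/\kappa+\|S_{\rm d}\|^2-(2-\alpha)\langle S_1,S_{\rm d}\rangle\big).\end{aligned}$$
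By (15),
$$\operatorname{Re}R_0\ge\tfrac12\alpha b\big(\|S_1\|^2/\kappa+\|S_{\rm d}\|^2\big). \tag{16}$$
Taking real parts forces $S_1=S_{\rm d}=0$. Then $\mu\,(A_1+A_2/(1+\mu))=0$. The second factor has positive real part, so $\mu=0$.

*Case (b).* Suppose that the conclusion fails along a sequence with $\Lambda\to I$ and $\|V\|=1$. Pass to a subsequence on which $Z$, $V$, and $\mu$ converge. By case (a), $\mu\to0$.

Use the value of $\alpha$ from case (a) for the limiting system. Since $(X-S)_{ij}=\mu k_{ij}S_{ij}$ and $k_{ij}\to1-\tau\ge0$, identity (14) reads $\mu A+R=0$, where $A$ tends to a positive real number.

Put $\Delta=\|S_1\|^2+\|S_{\rm d}\|^2$. Then $R=R_0+o(\Delta)$, with $R_0$ formed from the limiting constants. By (15), as in (16), there is $\epsilon>0$ such that eventually $\operatorname{Re}R\ge\epsilon\Delta$ and $|R|\le\Delta/\epsilon$. Hence, for some $\epsilon'>0$, eventually
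$$0\le\operatorname{Re}\mu=-\operatorname{Re}(R/A)\le-\epsilon'\Delta.$$
So $\Delta=R=\mu=0$, a contradiction.

*Case (c).* Take $\alpha=1$. Identity (14) becomes
$$2\mu\langle V,BV\rangle+\sum_{i\ne j}(h_{ij}-1)|S_{ij}|^2+R_1=0,$$
where
$$R_1=\|S_1\|^2-\kappa\langle S_1,\zeta\rangle+\sum_i\big((3-1/q_i)h_{ii}-1\big)|S_{ii}|^2.$$
Since $\operatorname{Re}\mu\ge0$, each $h_{ij}$ lies in the closed disc whose diameter joins $1$ and $1/\tau_{ij}$. Thus $\operatorname{Re}h_{ij}\ge1$ for $i\ne j$. By (15),
$$\kappa|\langle S_1,\zeta\rangle|\le\|S_1\|^2+\sum_i\frac{|h_{ii}S_{ii}|^2}{4q_i},$$
and therefore
$$\operatorname{Re}R_1\ge-\sum_i\frac{|h_{ii}|^2-4(3q_i-1)\operatorname{Re}h_{ii}+4q_i}{4q_i}\,|S_{ii}|^2 .$$
The $i$th numerator is negative on an open disc centered on the real axis. By hypothesis, that disc contains $1$ and $1/\tau_{ii}$, so it contains $h_{ii}$. Taking real parts gives $S_{\rm d}=0$, and then $S_1=0$. What remains is
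$$\mu\Big(2\langle V,BV\rangle+\sum_{i\ne j}k_{ij}|S_{ij}|^2\Big)=0.$$
Since $\operatorname{Re}k_{ij}\ge0$ for $i\ne j$, we conclude that $\mu=0$.

**Step 4: no Jordan blocks at zero.** Step 3 shows that $\ker J=\mathcal T$. For a real vector $(V',S(V'))\in\mathcal T$, define
$$\ell_{V'}(V,X)=2\langle V',BV\rangle+a_0\big\langle S(V'),\,S(V)-\tau\Lambda^{-1}X\Lambda^{-1}\big\rangle. \tag{17}$$
Pairing (12) with $2V'$ gives $2\langle V',B\dot V\rangle=-a_0\langle S(V'),X-S\rangle$. By (13), this says that $\ell_{V'}$ annihilates the range of $J$. On $\mathcal T$, (17) is the symmetric form
$$g(V',V)=2\langle V',BV\rangle+a_0\sum_{i\ne j}(1-\tau_{ij})S(V')_{ij}S(V)_{ij}.$$
In case (a),
$$g(V,V)=2b\|QV\|^2+2\big(\tau b+(1-\tau)(p+1)\big)\|Q^\perp V\|^2,$$
so $g$ is positive definite. It is positive definite in case (b) by continuity, and in case (c) because $\tau_{ij}\le1$ for $i\neq j$. Hence $\ker J$ meets the range of $J$ only at zero. ∎

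### Proof of Lemma 3

We use the following fact. Suppose that $f$ attains its maximum on a submanifold $\mathcal Z$, with Hessian nondegenerate in the normal directions, and that $\tilde f|_{\mathcal Z}$ has a nondegenerate local maximum. Then $f+\eta\tilde f$ has a nondegenerate local maximum for all small $\eta>0$. Indeed, eliminating the normal coordinates by the implicit function theorem leaves a constant plus $\eta\tilde f|_{\mathcal Z}+O(\eta^2)$. The same proof applies if the ambient manifold and $\mathcal Z$ vary smoothly with $\eta$.

**A more general claim.** Let $T=\operatorname{diag}(\theta,1,\dots,1)\in\mathbb R^{n\times n}$ with $0<\theta\le1$. Let $q_1,\dots,q_k\in(0,1)$ sum to $\operatorname{Tr}T$, with no nonempty proper subset having an integer sum. Let $E$ be diagonal with entries $e_1>\dots>e_n$, and put
$$\mathcal S=\{U\in\mathbb R^{k\times n}:U^\top U=T,\ \|u_i\|^2=q_i\},\qquad f_i(U)=u_i^\top Eu_i .$$

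A dependence $\xi U=U\Sigma$ with nonscalar $\xi$ would split the rows into two mutually orthogonal groups. Their spans would be $T$-invariant, and $T$ would be the identity on one of them. That group would have an integer sum, which is excluded. So $\mathcal S$ is a compact manifold, varying smoothly with $q$, whose tangent spaces are given by the linearized constraints.

We claim that $\mathcal S$ is nonempty and that some combination $\sum_iL_if_i$ has a nondegenerate local maximum on it. If $n=1$, then $\mathcal S$ is finite and nonempty, and there is nothing to prove. This includes the case $k=1$.

For $n\ge2$ we use induction on $k$. By the fact above, it suffices to show that $f_1$ is maximized, with nondegenerate normal Hessian, on finitely many copies of an instance with $k-1$ rows. Note that $q_1\ne\theta$, since otherwise $q_2+\dots+q_k=n-1$.

*Suppose $q_1<\theta$.* On $\mathcal S$,
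$$f_1=e_1q_1-\sum_{a\ge2}(e_1-e_a)u_{1a}^2 .$$
The sum vanishes exactly when $u_1=(\pm\sqrt{q_1},0,\dots,0)$. The remaining rows then form an instance with $\theta$ replaced by $\theta-q_1$, which is nonempty by induction. A tangent vector in the kernel of the Hessian has $\delta u_{1a}=0$ for $a\ge2$, and hence $\delta u_1=0$. It is therefore tangent to the smaller instance.

*Suppose $q_1>\theta$.* Put
$$\sigma=\big\|(1,0,\dots,0)^\top-UT^{-1}u_1\big\|^2=1-u_1^\top T^{-1}u_1=1-q_1-\tfrac{1-\theta}\theta u_{11}^2 .$$
On $\mathcal S$,
$$f_1=\text{const}-\frac{(e_1-e_2)\theta}{1-\theta}\,\sigma-\sum_{a\ge3}(e_2-e_a)u_{1a}^2 .$$
The subtracted terms vanish exactly when
$$u_{11}^2=\frac{\theta(1-q_1)}{1-\theta}>0,\qquad u_{12}^2=\frac{q_1-\theta}{1-\theta}>0,\qquad u_{1a}=0\quad(a\ge3).$$
Then $T-u_1u_1^\top$ has kernel spanned by $T^{-1}u_1$. The orthogonal complement of this kernel has an orthonormal basis consisting of one vector in the first coordinate plane and the coordinate vectors $3,\dots,n$. In this basis, $T-u_1u_1^\top$ is $\operatorname{diag}(1+\theta-q_1,1,\dots,1)$, and the compression of $E$ is diagonal with strictly decreasing entries. So the remaining rows again form a smaller instance, which is nonempty by induction.

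A tangent vector in the kernel of the Hessian satisfies $\delta(UT^{-1}u_1)=0$ and $\delta u_{1a}=0$ for $a\ge3$. The first entry of the former equation gives $\delta u_{11}=0$, and the norm constraint gives $\delta u_{12}=0$. Hence $\delta U\,T^{-1}u_1=0$, and the vector is tangent to the smaller instance. This proves the claim.

**Application.** Fix a small irrational $\delta>0$ and let $\Lambda_0=\operatorname{diag}(1+\delta,1,\dots,1)$. Its numbers $q_i$ satisfy (4): a nonempty subset omitting the first index has irrational sum, and the other proper subsets are complements of these.

Take $T=I_r$. The first case above applies. It gives $L_2,\dots,L_K$ such that $\sum_{i\ge2}L_if_i$ has a nondegenerate local maximum on the set where $f_1$ is maximal. This property is open in the $L_i$, so we may take them distinct.

For $\Lambda=\Lambda_0+\eta\operatorname{diag}(0,L_2,\dots,L_K)$ and $Z=\sqrt\kappa\,U$,
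$$\Phi/\kappa=\operatorname{Tr}E+\delta f_1+\eta\sum_{i\ge2}L_if_i .$$
Both $\mathcal S$ and the set where $f_1$ is maximal vary smoothly with $\eta$. For small $\eta>0$, the weights are distinct, (4) holds, and $\Phi$ has a nondegenerate local maximum. ∎

### Facts on Normally Attracting Manifolds

The remaining proofs use three standard consequences of Fenichel's theory [13]. Let $\mathcal M$ be a normally attracting manifold of zeros of a smooth vector field $f_0$.

- **(F1)** Each point of $\mathcal M$ is Lyapunov stable.
- **(F2)** If $\mathcal M$ is compact, every neighborhood $\mathcal N'$ of it contains a neighborhood $\mathcal N$ with the following property. For all fields sufficiently $C^1$-close to $f_0$, solutions starting in $\mathcal N$ remain in $\mathcal N'$.
- **(F3)** For a smooth family $f_\epsilon$, project $\partial_\epsilon f_\epsilon|_{\epsilon=0}$ onto the tangent spaces of $\mathcal M$ along the range of the Jacobian. If this reduced field has a sink $x_0$, then for small $\epsilon>0$ the field $f_\epsilon$ has a sink that tends to $x_0$ as $\epsilon\to0$.

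Suppose that the family $\mathcal M$ of Lemma 1 is nonempty and satisfies the hypotheses of Lemma 2 at every point. Choose a compact neighborhood $\mathcal N'$ on which $c_{r+1}\|P\|_2\le1-2\delta$ for some $\delta>0$. After a small perturbation of $(\Lambda,C)$, equation (11) holds in the new eigenbasis. By (F2), solutions starting in $\mathcal N$ satisfy
$$\frac{d}{ds}\|w_a\|^2\le-2\delta\|w_a\|^2\qquad(a>r).\tag{18}$$
Since $P$ is bounded on $\mathcal N'$, the network collapses robustly to rank $r$.

### Proof of Theorem 4

Choose $E$ with $0=e_1>\dots>e_r$, and take $\Lambda$ from Lemma 3. Relabel the neurons so that the weights decrease. By Lemma 1,
$$\|P\|_2\le1+\frac{\kappa}{2\lambda_K-\kappa}=\frac{2\lambda_K}{2\lambda_K-\kappa}. \tag{19}$$
This tends to $(1-K/(2r))^{-1}$ as $\Lambda\to I$. So for $\Lambda$ close enough to $I$, Lemma 2(b) applies at every point of $\mathcal M$.

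Replace the block $I_r$ of $C$ by $I_r+\epsilon E$. In the coordinates $(V,X)$, the $\epsilon$-derivative of the vector field on $\mathcal M$ is
$$(ZE,\ \tau^{-1}\Lambda ZEZ^\top\Lambda).$$
Let $V_*$ be the reduced field and $V'$ any tangent vector. Applying (17), which annihilates the range of $J$, gives
$$g(V',V_*)=2\langle V',BZE\rangle+\langle S(V'),ZEZ^\top\rangle .$$
The last term vanishes because $QS(V')Q=0$. Also $\langle V',ZE\rangle=0$, because $Z^\top V'$ is antisymmetric. Since $B=2\Lambda-\kappa I$,
$$g(V',V_*)=4\langle V',\Lambda ZE\rangle=2\,d\Phi[V'].$$

The reduced field is therefore the gradient of $2\Phi$ in the Riemannian metric $g$. The nondegenerate local maximum of Lemma 3 is a sink of this field. Apply (F3) within the invariant subspace where $w_a=0$ for all $a>r$. This gives a sink there, of rank $r$. The remaining blocks $c_aP-I$ are negative definite, so it is a sink of (1). ∎

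### Proof of Theorem 5

The system is invariant under a common rescaling of $W$, $M$, and $C$, so assume $c_1=1$. For $\Lambda=I$, Lemma 1 gives $\|P\|_2=\max\{1,(p+1)/\phi(\kappa)\}$. Thus $c_{r+1}\|P\|_2<1$ in both parts, with $r=1$ in (ii).

*Part (i).* Let $l$ range over $-\frac{r-1}2,\dots,\frac{r-1}2$ in unit steps, and set
$$Q_{jk}=\frac1K\sum_le^{2\pi\mathrm i\,l(j-k)/K}.$$
This is a real projector of rank $r$ with constant diagonal. Moreover,
$$Q_{j,j+1}=\frac{\sin(\pi r/K)}{K\sin(\pi/K)}\ne0,$$
so the corresponding frame is regular. Lemma 2(a) and (F1) give Lyapunov stability. If $\gcd(K,r)=1$, then (4) holds, and (18) gives robust collapse.

*Part (ii).* For $r=1$, the set $\mathcal F$ is finite and satisfies (4). By Lemma 2(a), its points are sinks. They persist for $\Lambda$ near $I$, within the invariant subspace where $w_a=0$ for $a>1$. For $K\ge3$,
$$\phi(K)=1+(K-2)\sum_{j<p,\ j\text{ odd}}(K-1)^j\ge p+1,$$
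so the hypothesis reduces to $c_1>c_2$.

*Initialization.* After rescaling, $M(0)$ is a positive multiple of $I$. By continuous dependence on parameters and initial data, it suffices to find one solution with $\Lambda=I$ and this $M(0)$ that converges to a prescribed point of $\mathcal M$.

The family $W=w[Z,0]$, $M=aQ+\tilde aQ^\perp$ is invariant. Start with $w>0$ and $a=\tilde a>0$. Define
$$\beta=\frac{\tilde a}a,\qquad x=\frac{\kappa}{1+(\kappa-1)\beta},\qquad\psi=x\phi(x).$$
Then $P$ acts on the range of $Q$ as multiplication by $\varpi=\psi/a$, and
$$\dot w=(\varpi-1)w,\qquad\tau\dot a=\kappa\varpi^2w^2-a,\qquad\tau\dot{\tilde a}=-\tilde a.$$

Put $v=\log\varpi$ and $u=\log(\kappa\varpi^2w^2/a)$. Since $\tau\dot\beta=-\beta e^u$, the variable $x$ increases within $[1,\kappa)$. So $\psi=1-(1-x)^{p+1}$ is monotone and stays between $1$ and $\kappa\phi(\kappa)>0$. Hence $\chi=\dot\psi/\psi$ is absolutely integrable. We have
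$$\dot v=\chi-\frac{e^u-1}\tau,\qquad\dot u=2\chi+2(e^v-1)-\frac{3(e^u-1)}\tau .$$
Let $L=e^u-u+2\tau(e^v-v)$. The bound $|e^t-1|\le2(e^t-t)$ gives
$$\dot L=-\frac3\tau(e^u-1)^2+2\chi\big[(e^u-1)+\tau(e^v-1)\big]\le-\frac3\tau(e^u-1)^2+4|\chi|L .$$

By Grönwall's inequality, $u$ and $v$ are bounded. The solution therefore exists for all time, and $\beta\to0$. The function $(e^u-1)^2$ is integrable and has bounded derivative, so $u\to0$. The limit set is invariant and lies in $\{u=\beta=0\}$, where $\dot u=2(e^v-1)$. Thus $v\to0$ as well. It follows that $a\to\kappa\phi(\kappa)$ and $w^2\to\phi(\kappa)$, which is the fixed point associated with $Z$. ∎

### Proof of Theorem 6

With $r=8$, we have $\kappa=17/16$ and $q_i=8(31-i)/255\in(0.65,1)$. The integers $31-i$ sum to $255$, which is coprime to $8$, so (4) holds.

For $i\ne j$, we have $\lambda_i\lambda_j\ge(22\cdot21)/900>1/2$. The numbers $1$ and $\lambda_i^2/\tau$ lie in $[0.98,2]$. On this interval,
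$$h^2-4(3q_i-1)h+4q_i\le h^2-3.8h+2.6<0.$$
The first inequality uses $q_i>0.65$. The second follows from convexity and the endpoint values $-0.1636$ and $-1$.

Finally, (19) gives $\|P\|_2\le112/27$. Lemma 2(c) therefore applies on all of $\mathcal M$, and (18) gives robust collapse to rank eight. ∎
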